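# Exponential Convergence of Slice Matching Between Arbitrary Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice matching moves one distribution onto another by matching one-dimensional marginals in random orthonormal bases. For Gaussian data, global convergence rates have required an isotropic target, and Thurin, Boyer and Nadjahi left the general Gaussian target open. We settle this case. For any two nondegenerate Gaussians and step sizes tending to zero, the mean squared Wasserstein error decays exponentially in the sum of the steps, and we identify the optimal exponent. This improves the known polynomial rates even for an isotropic target. We also treat unit steps, the original iterative distribution transfer algorithm. At fixed condition number and large dimension $d$, it converges geometrically after $O(d\log^2 d)$ iterations, with high probability.

## 1 Introduction

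Consider a practitioner who wants to deform a source distribution into a target, say to transfer colors between images or to build a generative model. Optimal transport is expensive in $\mathbb R^d$, but on a line it only requires sorting. The practitioner therefore draws a random orthonormal basis $\theta_1,\dots,\theta_d$, finds the increasing map $T_i$ between the current and target marginals along each $\theta_i$, and applies
$$x\mapsto x+\gamma_k\sum_{i=1}^d\big(T_i(\theta_i\cdot x)-\theta_i\cdot x\big)\theta_i .$$
Repeating this with fresh bases is *slice matching* [11]. With $\gamma_k\equiv1$ it is *iterative distribution transfer* [13].

Suppose the source is $\mathcal N(0,\Sigma_0)$ and the target is $\mathcal N(0,\Lambda)$. Every iterate is then Gaussian. For a current covariance $\Sigma$, put
$$\sigma(x)=x^\top\Sigma x,\qquad \lambda(x)=x^\top\Lambda x,\qquad z(x)=\sqrt{\lambda(x)/\sigma(x)}-1 .$$
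A step of size $\gamma$ replaces $\Sigma$ by
$$\Sigma'=(I+\gamma Z)\,\Sigma\,(I+\gamma Z),\qquad Z=\sum_{i=1}^d z(\theta_i)\,\theta_i\theta_i^\top. \tag{1}$$

Let $W_k$ be the 2-Wasserstein distance from the $k$th iterate to the target, and let $\Gamma_k=\gamma_0+\dots+\gamma_{k-1}$. How fast does $W_k$ decay? For small steps, Propositions 3.1 and 3.2 say, informally, that the worst case behavior is
$$\mathbb E W_k^2\approx e^{-2\rho\Gamma_k},\qquad \rho\approx\frac{2\lambda_{\min}(\Lambda)}{\operatorname{tr}\Lambda}. \tag{2}$$
The exact $\rho$ is defined in (4). The approximation is accurate when no single eigenvalue carries much of the trace.

Earlier guarantees center on the standard Gaussian target. Convergence to it is studied in [13, 2], and for the continuous-time flow in [3]. Draxler et al. [4] find the contraction factor $1-2/(d+2)$ for Gaussian sources close to that target. Li and Moosmüller [11] view the scheme as stochastic gradient descent, and prove convergence under assumptions on its trajectory and critical points.

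The closest work is by Thurin, Boyer and Nadjahi [15]. They prove almost sure convergence for every Gaussian pair under Robbins–Monro steps, without a rate. For $\Lambda=I$ and $\gamma_k=(k+1)^{-\alpha}$ they prove polynomial rates, all slower than $1/k$. They list general Gaussian targets as open, and note that their theorems do not explain why small $\alpha$ performs better in experiments. We answer both questions.

Section 2 derives (2) near the target. Section 3 states, discusses and proves the global results.

## 2 Intuition from the linearized scheme

Near the target, a unit step acts as a random orthogonal projection, as in the randomized Kaczmarz method [14]. This identifies the best possible rate.

Throughout, $g\sim\mathcal N(0,I_d)$ and $\theta$ is uniform on the unit sphere. If $\phi$ is homogeneous of degree two, then $\mathbb E\phi(g)=d\,\mathbb E\phi(\theta)$. We abbreviate $z_i=z(\theta_i)$, and likewise $\sigma_i$ and $\lambda_i$.

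Every $\Sigma\succ0$ can be written uniquely as $(I+S)\Lambda(I+S)$ with $S$ symmetric and $I+S\succ0$. Its distance to the target satisfies [1]
$$W^2=\operatorname{tr}(S\Lambda S)=\min_{AA^\top=\Sigma}\|A-\Lambda^{1/2}\|_F^2 .$$
Give symmetric matrices the inner product $\operatorname{tr}(S\Lambda \tilde S)$. The matrices $\theta_i\theta_i^\top$ are then orthogonal, and the projection onto their span is
$$\mathcal PS=\sum_{i=1}^d\frac{\theta_i^\top S\Lambda\theta_i}{\lambda_i}\,\theta_i\theta_i^\top .$$
Expanding the square root gives $Z=-\mathcal PS+O(\|S\|^2)$. Since $S\mapsto S\Lambda+\Lambda S$ is invertible, (1) becomes
$$S'=S-\gamma\mathcal PS+O(\|S\|^2), \tag{3}$$
uniformly over bases. The operator $\mathbb E\mathcal P$ is self-adjoint, with smallest eigenvalue
$$\rho:=\min_{S=S^\top\neq0}\ \frac{\mathbb E\big[(g^\top S\Lambda g)^2/\lambda(g)\big]}{\operatorname{tr}(S\Lambda S)} . \tag{4}$$
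It has trace $d$ on a space of dimension $d(d+1)/2$, so $\rho\le2/(d+1)$.

Now start from a small multiple of the minimizer in (4). For each fixed $k$, (3) and Jensen's inequality give
$$\limsup_{\Sigma_0\to\Lambda}\ \frac{\mathbb E W_k^2}{W_0^2}\ \ge\ \prod_{j<k}(1-\gamma_j\rho)^2 . \tag{5}$$

Far from the target, the difficulty is that $\Sigma$ may approach a singular matrix, where the multiplicative update (1) can stall. A unit step changes $\log\det\Sigma$ by $\sum_i\log(\lambda_i/\sigma_i)$. If $\Lambda=I$ and the traces agree, this is nonnegative by the AM–GM inequality. If instead $\Sigma=I$ and the traces agree, the same inequality makes it nonpositive. An anisotropic target therefore needs a different argument to prevent collapse.

## 3 Convergence from an arbitrary start

### 3.1 Statement of results

Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $\Lambda$, and put
$$t=\operatorname{tr}\Lambda,\qquad \chi=\frac{\max\{t,\operatorname{tr}\Sigma_0\}}{\min\{\ell_d,\lambda_{\min}(\Sigma_0)\}} .$$

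**Assumptions 3.1.**

- (i) $d\ge2$, and $\Sigma_0,\Lambda$ are positive definite.
- (ii) The bases are independent and Haar distributed. The steps $\gamma_k\in(0,1]$ are deterministic.
- (iii) (Optional) $\gamma_k\equiv1$, and the spectra of $\Sigma_0$ and $\Lambda$ lie in $[1,\kappa]$.

**Proposition 3.1 (Size of the exponent).** *Given (i),*
$$\frac{2\ell_d}{7t}\le\frac{2\ell_d}{t+6\|\Lambda\|_F}\le\rho,\qquad\text{and}\qquad\rho\le\frac{2\ell_d}{t-4\ell_1}\quad\text{if }t>4\ell_1 .$$

**Proposition 3.2 (Every Gaussian pair).** *There is an absolute constant $C$ such that the following holds under (i) and (ii). Let $\varepsilon\in(0,1]$, and let $N$ be the number of steps larger than $\varepsilon^3\chi^{-C}$. Then, for all $k$,*
$$\mathbb E W_k^2\le W_0^2\,\exp\left\{\frac{\chi^C(1+N)}{\varepsilon}-(2-\varepsilon)\rho\,\Gamma_k\right\}.$$

If $\gamma_k\to0$, then $N$ is finite. If also $\Gamma_k\to\infty$, the right side of (5) is $e^{-(2+o(1))\rho\Gamma_k}$. So no constant larger than $2$ can replace $2-\varepsilon$, for any target.

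**Corollary 3.3.** *Assume (i) and (ii).*

*(a) If $\gamma_k=(k+1)^{-\alpha}$ with $0<\alpha<1$, then*
$$\mathbb EW_k^2\le\exp\left\{-\frac{2\rho-o(1)}{1-\alpha}\,k^{1-\alpha}\right\}.$$

*(b) There are absolute constants $C,C'$ with the following property. Let $\varepsilon,\eta\in(0,1/2)$. Use the step $\chi^{-C}$ for the first $k_0=\lceil\chi^{C'}\log\frac1{\varepsilon\eta}\rceil$ iterations, and unit steps afterwards. With probability at least $1-\eta$,*
$$W_k^2\le \ell_d\,e^{-(1-\varepsilon)\rho(k-k_0)}\qquad\text{for all }k\ge k_0. \tag{6}$$

In high dimension the initial small steps are unnecessary.

**Proposition 3.4 (Unit steps).** *Assume (i)–(iii), and let $\varepsilon\in(0,1)$. There is $C=C(\kappa,\varepsilon)$ such that (6) holds with $k_0=\lceil Cd\log^2d\rceil$, with probability at least $1-C/\sqrt d$.*

### 3.2 On the scope of Assumptions 3.1

The covariances need not commute or be close. Centering is only a convenience. Nonzero means leave (1) unchanged, and each step multiplies their difference by $1-\gamma_k$.

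The results also hold for two affine images of one spherically symmetric density with finite variance. Their marginals differ only in location and scale, so (1) is unchanged, and so is the formula for $W$ [7].

We do not treat non-elliptical laws. We also do not prove convergence when unit steps are used from the start in low dimension. Proposition 3.4 is informative only when $d$ is large in terms of $\kappa$.

### 3.3 Interpretation

The bounds of [15] concern the sliced loss $f/2$, where
$$f(\Sigma):=\mathbb E\big(\sqrt{\lambda(g)}-\sqrt{\sigma(g)}\big)^2$$
is $d$ times the squared sliced Wasserstein distance. Lemma 3.5 shows that $f\le W^2$, so the results can be compared directly.

| Steps $(k+1)^{-\alpha}$ | $\mathbb Ef$ in [15], for $\Lambda=I$ | $\mathbb EW^2$ here, for every $\Lambda$ |
|---|---|---|
| $0<\alpha<2/3$ | $k^{-(1-\alpha)+o(1)}$ | $\exp\{-(2\rho-o(1))k^{1-\alpha}/(1-\alpha)\}$ |
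| $2/3<\alpha<1$ | $O(k^{-(2\alpha-1)})$ | the same |

The randomness of the basis creates no noise floor, because every update vanishes at the target. Only the sum of the steps enters the exponent, which explains the advantage of small $\alpha$.

### 3.4 Proof of Proposition 3.1

Let $H=S\Lambda+\Lambda S$ and $h=g^\top Hg=2g^\top S\Lambda g$. Wick's formula gives $\mathbb Eh^2=(\operatorname{tr}H)^2+2\|H\|_F^2$ and
$$\mathbb E[h^2\lambda]=t\,\mathbb Eh^2+4\operatorname{tr}H\operatorname{tr}(H\Lambda)+8\operatorname{tr}(H^2\Lambda)\le(t+6\|\Lambda\|_F)\,\mathbb Eh^2 .$$
By Cauchy–Schwarz,
$$\mathbb E[h^2/\lambda]\ge\frac{(\mathbb Eh^2)^2}{\mathbb E[h^2\lambda]}\ge\frac{2\|H\|_F^2}{t+6\|\Lambda\|_F}.$$
In the eigenbasis of $\Lambda$ we have $\|H\|_F^2=\sum S_{ij}^2(\ell_i+\ell_j)^2\ge4\ell_d\operatorname{tr}(S\Lambda S)$. Together with $\|\Lambda\|_F\le t$, this proves the lower bounds.

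For the upper bound, stay in that basis and take $S=e_de_d^\top/\ell_d-I/t$. The ratio in (4) equals
$$\frac{\mathbb E[g_d^4/\lambda]-1/t}{1/\ell_d-1/t}.$$
Since $1/\lambda$ decreases in $g_d^2$, we have $\mathbb E[g_d^4/\lambda]\le3\,\mathbb E[1/\lambda]$. The condition $t>4\ell_1$ forces $d\ge5$, so Gaussian integration by parts is valid and gives
$$1=\mathbb E\frac{g\cdot\Lambda g}{\lambda}=\mathbb E\Big[\frac t\lambda-\frac{2g^\top\Lambda^2g}{\lambda^2}\Big]\ge(t-2\ell_1)\,\mathbb E\frac1\lambda .$$
Hence
$$\rho\le\frac{2\ell_d(t+\ell_1)}{(t-2\ell_1)(t-\ell_d)}\le\frac{2\ell_d}{t-4\ell_1}. \qquad∎$$

### 3.5 Proof of Proposition 3.2

We will show that $W^2e^{\beta f}(\det\Sigma)^{-\mu}$ contracts in expectation for suitable $\beta,\mu$. The first factor decreases near the target, the second away from critical points of $f$, and the third near singular critical points. Using a product of eigenvalues to repel from the boundary follows the average Lyapunov functions of population dynamics [8].

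Put
$$\Delta=\Lambda-\Sigma,\qquad M=\mathbb EZ=\mathbb E[z(g)gg^\top],\qquad G=\operatorname{tr}(M\Sigma M).$$
We use the following spherical integral, the polarized form of [10, Lemma 3.4] (see also [5]). For $H$ symmetric and any $H'$,
$$\mathbb E\big[(\theta^\top H\theta)(\theta^\top H'\theta)\big]=\frac{\operatorname{tr}H\operatorname{tr}H'+2\operatorname{tr}(HH')}{d(d+2)} . \tag{7}$$
Part (b) of the next lemma is the known semiconcavity of the sliced loss [11, 16].

**Lemma 3.5 (One step).** *Let $A=(I+S)\Lambda^{1/2}$, and suppose $W>0$. Then $\|ZA\|_F\le W$ and $f=\mathbb E\|ZA\|_F^2$. Moreover:*

*(a) $W'^2\le(1+\gamma Y)W^2$ for a random variable $Y$ with $|Y|\le3$ and*
$$\mathbb EY\le-(2-\gamma)\rho+8\sqrt{d/\ell_d}\;W .$$

*(b) $f'\le f-2\gamma\langle MA,ZA\rangle_F+\gamma^2W^2$.*

*Proof.* Let $a_i=A^\top\theta_i$ and $b_i=\Lambda^{1/2}\theta_i$. Then
$$\|ZA\|_F^2=\sum_i z_i^2\sigma_i=\sum_i(|b_i|-|a_i|)^2\le\sum_i|a_i-b_i|^2=W^2,$$
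and the left side has mean $f$.

Define $Y$ by $\|(I+\gamma Z)A-\Lambda^{1/2}\|_F^2=(1+\gamma Y)W^2$. This quantity bounds $W'^2$, and the triangle inequality gives $|Y|\le3$. If $W>\sqrt{\ell_d}/2$, the claimed bound on $\mathbb EY$ exceeds $3$, so we may assume $W\le\sqrt{\ell_d}/2$. Then $|z_i|\le2W/\sqrt{\ell_d}$. Expanding the square, with $\lambda_i=(1+z_i)^2\sigma_i$, gives
$$YW^2=\sum_i\Big(z_i|a_i-b_i|^2-(2-\gamma+z_i)z_i^2\sigma_i\Big).$$
Therefore $\mathbb EY\le-(2-\gamma)f/W^2+4W/\sqrt{\ell_d}$.

For vectors $b\neq0$ and $h$,
$$0\le|b+h|-|b|-\frac{b\cdot h}{|b|}\le\frac{|h|^2}{2|b|}.$$
Take $b=\Lambda^{1/2}g$ and $h=\Lambda^{1/2}Sg$, so that $|h|\le W|g|$. By (4) and the triangle inequality in $L^2$,
$$\sqrt f\ge\sqrt\rho\,W-\tfrac12\sqrt{d/\ell_d}\,W^2.$$
Thus $f/W^2\ge\rho-\sqrt{d/\ell_d}\,W$, which proves (a).

For (b), write $f=t+\|A\|_F^2-2\,\mathbb E[\sqrt{\lambda(g)}\,|A^\top g|]$. The last term, with its sign, is concave in $A$, and the gradient of $f$ in $A$ is $-2MA$. Apply this to the increment $\gamma ZA$. ∎

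For the rest of this subsection, rescale so that $\max\{t,\operatorname{tr}\Sigma_0\}=1$, and put $m=1/\chi\le1/d$. Then $\Lambda,\Sigma_0\succeq mI$. Since $\|(I+Z)A\|_F^2=t$, convexity gives $\operatorname{tr}\Sigma_k\le1$ for all $k$. The letter $C$ denotes absolute constants. Powers of $1/m$ absorb constant factors, because $m\le1/2$.

**Lemma 3.6 (Repulsion from singular matrices).** *There is $\tau=m^{C}$ such that the following holds. Put $K=\tau^{-1/2}$ and $\bar z=\min\{1+z,K\}-1$. If $\operatorname{tr}\Sigma\le1$ and $0<\lambda_{\min}(\Sigma)\le\tau$, then*
$$\mathbb E\,\bar z(\theta)\ge \frac{m^4}8-\sqrt{G/\tau}.$$

*Proof.* Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $\Sigma$, and let $F=1+z(\theta)$. Take $\tau=\tau_1^4$, where $\tau_1=m^C$ is fixed at the end. If $x_1\le m/4$, then $F\ge2$ and the claim is immediate. So assume $x_1>m/4$.

We split the spectrum as follows.

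- If $x_2\le\tau_1$, set $r=1$ and $\tau'=\tau_1$.
- Otherwise, let $r$ be the number of eigenvalues above $\tau$, and set $\tau'=\tau$. Here $r\ge2$.

In both cases $r<d$, $x_r\ge\tau$ and $x_{r+1}\le\tau'$.

Let $P$ project onto the top $r$ eigenvectors. Write $\theta=\sqrt s\,e+\sqrt{1-s}\,e'$, with unit vectors $e$ in the range of $P$ and $e'$ in its kernel. The variables $s,e,e'$ are independent. The Beta variable $s$ has mean $\bar s=r/d$ and variance
$$\frac{2r(d-r)}{d^2(d+2)}\ge\frac1{2d^2}.$$
In the eigenbasis of $\Sigma$ we have $x_jM_{jj}^2\le G$, so
$$\mathbb E\big[(s/\bar s)F\big]=1+\operatorname{tr}(MP)/r\ge1-\sqrt{G/\tau}. \tag{8}$$
It remains to show that removing the weight $s/\bar s$ increases this mean, even after truncation.

Since $s\sigma(e)\le\sigma(\theta)\le s\sigma(e)+\tau'$, we have
$$F\le F_*:=\sqrt{\frac{\lambda(\theta)}{s\sigma(e)}},\qquad \min\{F,K\}\ge\sqrt{\frac{\lambda(\theta)}{s\sigma(e)+\tau'}}=:(1-\zeta)F_* .$$
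Here $\zeta\in[0,1]$ does not depend on $e'$, and $\zeta\le(\tau'/(s\sigma(e)))^{1/4}$.

Averaging $F_*$ over $\pm e'$ gives $\varphi(s)/\sqrt{\sigma(e)}$, where
$$\varphi(s)=\tfrac12\big(q(y)+q(-y)\big),\qquad q(y)=|\Lambda^{1/2}(e+ye')|,\qquad y=\sqrt{(1-s)/s}.$$
We have $q\le\sqrt{1+y^2}=s^{-1/2}$. Also $q''q^3$ is the determinant of $\Lambda$ compressed to the span of $e,e'$, so $q''\ge m^2(1+y^2)^{-3/2}$. It follows that $\varphi-m^2\sqrt{1+y^2}$ is even and convex in $y$, hence nondecreasing for $y\ge0$. Therefore $\varphi'(s)\le-m^2/2$.

Put $w=1-s/\bar s$. Then
$$\begin{aligned}(1-\zeta)\varphi(s)-\frac s{\bar s}\varphi(s)-w\varphi(\bar s)&=(1-\zeta)\,w\,\big(\varphi(s)-\varphi(\bar s)\big)-\zeta\Big(\frac s{\bar s}\varphi(s)+w\varphi(\bar s)\Big)\\&\ge\frac{m^2}2(s-\bar s)^2-2d\,\zeta .\end{aligned}$$
The last line uses $(s/\bar s)\varphi(s)\le d$ and $w\varphi(\bar s)\le\sqrt d$. Divide by $\sqrt{\sigma(e)}\le1$ and take expectations. The term $w\varphi(\bar s)$ drops out, leaving
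$$\mathbb E\min\{F,K\}-\mathbb E\big[(s/\bar s)F\big]\ge\frac{m^4}4-2d\,\tau'^{1/4}\;\mathbb Es^{-1/4}\;\mathbb E\sigma(e)^{-3/4}. \tag{9}$$

Writing uniform vectors as normalized Gaussians shows that $\mathbb Es^{-1/4}\le Cd^{1/4}$. If $r=1$, then $\sigma(e)>m/4$. If $r\ge2$, then $\sigma(e)\ge\tau_1(e_1^2+e_2^2)$, where $e_1,e_2$ are the first two coordinates of $e$, and so $\mathbb E\sigma(e)^{-3/4}\le C(d/\tau_1)^{3/4}$.

In both cases the subtracted term in (9) is at most $Cd^2m^{-3/4}\tau_1^{1/4}$. Choose the exponent in $\tau_1$ so that this is at most $m^4/8$, and combine with (8). ∎

*Proof of Proposition 3.2.* Let $\mu=10/m^4$ and
$$V=W^2e^{\beta f}(\det\Sigma)^{-\mu}\ \ge W^2,$$
with $\beta>0$ chosen below. The state $W=0$ is fixed by (1), so assume $W>0$. Note that $f\le W^2\le2$.

For $\gamma\le1/2$ we have $\log(1+\gamma z_i)\ge\gamma\bar z_i-\gamma^2K^2$. With Lemma 3.5, this gives
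$$V'\le V\exp\big\{\gamma Q+\gamma^2(2\beta+2d\mu K^2)\big\},\qquad Q=Y-2\beta\langle MA,ZA\rangle_F-2\mu\sum_i\bar z_i .$$
Here $|Q|\le3+4\beta+2d\mu K$, and $\mathbb EQ=\mathbb EY-2\beta G-2d\mu\,\mathbb E\bar z$. We claim that
$$\mathbb EQ\le-2\rho+\gamma+m^{-C_1}\sqrt G-2\beta G \tag{10}$$
for an absolute constant $C_1$.

If $\lambda_{\min}(\Sigma)\le\tau$, this follows from Lemma 3.6, since $\mathbb EY\le3$ and $d\mu m^4/4\ge5$.

Otherwise $\bar z=z$ and $\|M\|_F\le\sqrt{G/\tau}$, so $d\,|\mathbb E\bar z|=|\operatorname{tr}M|\le\sqrt{dG/\tau}$. By (7) and $\lambda(g),\sigma(g)\le|g|^2$,
$$\frac{\|\Delta\|_F^2}{4d}\le\mathbb E\frac{(g^\top\Delta g)^2}{4|g|^2}\le f\le\mathbb E\big[z(g)\,g^\top\Delta g\big]=\operatorname{tr}(M\Delta).$$
Thus $\|\Delta\|_F\le4d\sqrt{G/\tau}$. The matrix $E=\Lambda^{1/2}-\Sigma^{1/2}$ solves $\Lambda^{1/2}E+E\Sigma^{1/2}=\Delta$, so
$$W\le\|E\|_F\le\|\Delta\|_F/\sqrt{\ell_d}. \tag{11}$$
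Inserting these bounds in Lemma 3.5(a) proves (10).

Choose $\beta=m^{-2C_1}/(\varepsilon\rho)$. Proposition 3.1 gives $\rho\ge2m/7$, so $\beta\le m^{-C}/\varepsilon$. Maximizing (10) over $G$ gives $\mathbb EQ\le-2\rho+\gamma+\varepsilon\rho/8$. When $\gamma|Q|\le1$, the inequality $e^x\le1+x+x^2$ then yields
$$\mathbb EV'\le V\exp\big\{\gamma\big(-2\rho+\varepsilon\rho/8+\gamma m^{-C}/\varepsilon^2\big)\big\}.$$
Hence $\mathbb EV'\le e^{-(2-\varepsilon)\rho\gamma}V$ whenever $\gamma\le\varepsilon^3m^{C}$, for $C$ large enough.

For a larger step we use $W'\le2W$, $f'\le2$ and $1+\gamma z_i\ge\sqrt m$. These give
$$V'\le4e^{2\beta}m^{-d\mu}\,V\le e^{m^{-C}/\varepsilon}\,e^{-2\rho\gamma}\,V.$$
Finally, $V_0\le W_0^2e^{2\beta}m^{-d\mu}$. Multiplying the one-step bounds completes the proof. ∎

*Proof of Corollary 3.3.* Part (a) follows from $\Gamma_k\sim k^{1-\alpha}/(1-\alpha)$, since $\varepsilon$ is arbitrary.

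For (b), let $r_0=\frac18\varepsilon\rho\sqrt{\ell_d/d}$. Suppose unit steps are used from time $k_0$ on, and stop the process $W_k^2e^{(1-\varepsilon)\rho(k-k_0)}$ when it first reaches $r_0^2$. By Lemma 3.5(a), the stopped process is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P\big(\text{(6) fails}\mid\Sigma_0,\dots,\Sigma_{k_0}\big)\le W_{k_0}^2/r_0^2 . \tag{12}$$
In our normalization $r_0\ge\varepsilon m^2/28$. Proposition 3.2, with its parameter $\varepsilon$ set to $1$ and with $N=0$, gives $\mathbb EW_{k_0}^2\le\eta r_0^2$ when $C'$ is large enough. ∎

### 3.6 Proof of Proposition 3.4

With unit steps the second order terms are as large as the drift, so the preceding argument does not apply. We use another potential, for which the two combine into a perfect square.

In this subsection $c,C$ may depend on $\kappa$ and $\varepsilon$, and we may assume that $d$ is large. A unit step gives $\operatorname{tr}\Sigma'=t$, and its result does not change if $\Sigma$ is rescaled. We therefore assume $\operatorname{tr}\Sigma_0=t$, with the spectrum of $\Sigma_0$ in $[1/\kappa,\kappa^2]$.

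Choose coordinates with $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_d)$. Put $\bar\ell=t/d$ and $\omega_j=\ell_j-\ell_{j+1}$, where $\ell_{d+1}=0$. With $[j]$ denoting the leading $j\times j$ block, define
$$\Psi=\sum_{j=1}^d\omega_jD_j,\qquad D_j=\operatorname{tr}\big(\Lambda_{[j]}^{-1}\Sigma_{[j]}\big)-j-\log\det\big(\Lambda_{[j]}^{-1}\Sigma_{[j]}\big).$$
Such weighted sums of log minors appear in Keyl's rate function [9] and in Franks's analysis of operator scaling [6]. The terms other than the logarithms add up to $\operatorname{tr}\Sigma-t=0$. Each $D_j$ is twice the relative entropy of a marginal, so $0\le D_j\le D_d$ and $D_d\le\Psi\le\kappa D_d$.

Let $B=d^{\,b}$, where $b\in(0,1/4)$ is a small absolute constant. Call $\Sigma$ *regular* if $\operatorname{tr}\Sigma=t$ and its spectrum lies in $[1/B,B]$. In that case
$$u:=\|\Delta\|_F/d\le B/\sqrt d .$$
Comparing $x-1-\log x$ with $(x-1)^2$ on $[1/(\kappa B),B]$ also gives
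$$c\,\|\Delta\|_F^2/B\le\Psi\le C\log d\;\|\Delta\|_F^2. \tag{13}$$

We use the standard moment bound
$$\big\|\theta^\top H\theta-\operatorname{tr}H/d\big\|_{L^q}\le C_q\|H\|_F/d . \tag{14}$$
It follows from hypercontractivity for Gaussian quadratic forms, since $|g|$ and $g/|g|$ are independent.

**Lemma 3.7 (Reversing the Cholesky factors).** *Let $\Sigma=LL^\top$ with $L$ lower triangular, and let $X=L\Lambda L^{-1}$. Then*
$$2\operatorname{tr}\big(\Delta(X-\Sigma)\big)-\|\Delta\|_F^2=\|\Lambda-L^\top L\|_F^2\ge\frac{\|\Delta\|_F^2}{7\kappa^2}.$$

*Proof.* The matrix $X$ is lower triangular with diagonal $\Lambda$, so $\operatorname{tr}(\Lambda X)=\operatorname{tr}\Lambda^2$. Also $\operatorname{tr}(\Sigma X)=\operatorname{tr}(\Lambda L^\top L)$ and $\|\Sigma\|_F=\|L^\top L\|_F$. Expanding both sides gives the identity.

For the inequality, let $L^{(j)}_{21}$ be the lower left block of $L$ when the indices are split after $j$. Then
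$$\|\Delta\|_F^2-\|\Lambda-L^\top L\|_F^2=2\sum_{i>l}(\ell_l-\ell_i)L_{il}^2=2\sum_{j<d}\omega_j\|L_{21}^{(j)}\|_F^2 .$$
Put $J=L\Lambda^{-1/2}$ and
$$\eta=\|J^\top J-I\|_F=\|JJ^\top-I\|_F\le\|\Lambda-L^\top L\|_F.$$
Fix a split, and set $H_1=J_{21}J_{21}^\top$ and $H_2=J_{22}J_{22}^\top$. The blocks of $J^\top J$ give $\|H_2-I\|_F\le\eta$ and $\operatorname{tr}(H_1H_2)=\|J_{22}^\top J_{21}\|_F^2\le\eta^2$. The lower right block of $JJ^\top$ gives $\|H_1+H_2-I\|_F\le\eta$, so $\|H_1\|_F\le2\eta$. Hence
$$\operatorname{tr}H_1=\operatorname{tr}(H_1H_2)+\operatorname{tr}\big(H_1(I-H_2)\big)\le3\eta^2 .$$
Thus $\|L_{21}^{(j)}\|_F^2\le3\kappa\eta^2$. Since $\sum_j\omega_j\le\kappa$, the inequality follows. ∎

**Lemma 3.8 (Drift).** *If $b$ is small enough and $\Sigma$ is regular, then $\Psi-\Psi'\ge\xi$ for a random variable $\xi$ with*
$$\mathbb E\xi\ge c\,du^2,\qquad \mathbb E\xi^2\le Cd^{3/2}u^2.$$

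*Proof.* In this proof, $\lesssim$ hides a constant depending on $\kappa$, times a power of $B$ with an absolute exponent. All moment orders $q$ are fixed.

Let $\delta=\theta^\top\Delta\theta$. We have $z=\delta/(\sqrt{\lambda\sigma}+\sigma)$ and $\operatorname{tr}\Delta=0$. Applying (14) to $\Delta$, $\Sigma$ and $\Lambda$ gives
$$\|z\|_{L^q}\lesssim u,\qquad\big\|z-\delta/(2\bar\ell)\big\|_{L^q}\lesssim u/\sqrt d. \tag{15}$$

*A pathwise bound.* Let $P_j$ project onto the first $j$ coordinates, and put
$$\Pi_j=LP_jL^{-1}=\begin{pmatrix}I&0\\ \Sigma_{21}\Sigma_{[j]}^{-1}&0\end{pmatrix}.$$
Then $\|\Pi_j\|_{\rm op}\le B$, $\|\Pi_j-P_j\|_F\le B\|\Delta\|_F$ and $\sum_j\omega_j\Pi_j=X$. In particular, $X-\Sigma$ is traceless and $\|X-\Sigma\|_F\lesssim du$.

Write $\tilde L=(I+Z)L$. Since $\Sigma'_{[j]}\succeq\tilde L_{[j]}\tilde L_{[j]}^\top$,
$$\frac{\det\Sigma'_{[j]}}{\det\Sigma_{[j]}}\ge\Big(\frac{\det\tilde L_{[j]}}{\det L_{[j]}}\Big)^2=\det(I+Z\Pi_j)^2 .$$
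Conservation of the trace reads $2\operatorname{tr}(Z\Sigma)+\operatorname{tr}(Z^2\Sigma)=0$. Expanding the logarithm to second order and subtracting this identity, we obtain
$$\Psi-\Psi'\ge\xi:=2\operatorname{tr}\big(Z(X-\Sigma)\big)-\operatorname{tr}(Z^2\Sigma)-\sum_j\omega_j\operatorname{tr}\big((Z\Pi_j)^2\big)-\mathcal R,$$
with $0\le\mathcal R\lesssim d\max_i|z_i|^3$. Indeed, if $\max_i|z_i|\le1/(2B)$, this bounds the tail of the power series. Otherwise $\max_i|z_i|^3\gtrsim1$, while $\Psi'$ and the three displayed terms are all $\lesssim d$ in absolute value.

By (15) with $q=24$,
$$\|\mathcal R\|_{L^2}\lesssim d^{9/8}u^3\lesssim d^{-3/8}\,du^2.$$
The other three terms have $L^2$ norm $\lesssim du^2$, by (14) and (15). Therefore $\mathbb E\xi^2\lesssim d^2u^4\lesssim du^2$.

*The expectations.* Write $\simeq$ for equality up to an error $\lesssim d^{-1/2}\,du^2$, and let
$$\nu=\frac{\mathbb E\delta^2}{4\bar\ell^2}=\frac{\|\Delta\|_F^2}{2\bar\ell^2d(d+2)} .$$
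By (7), (14) and (15),
$$2\,\mathbb E\operatorname{tr}\big(Z(X-\Sigma)\big)\simeq\frac{2\operatorname{tr}(\Delta(X-\Sigma))}{\bar\ell(d+2)},\qquad\mathbb E\operatorname{tr}(Z^2\Sigma)\simeq t\nu .$$
For $\Pi=\Pi_j$,
$$\mathbb E\operatorname{tr}\big((Z\Pi)^2\big)=d\,\mathbb E\big[z_1^2(\theta_1^\top\Pi\theta_1)^2\big]+d(d-1)\,\mathbb E\big[z_1z_2\,(\theta_1^\top\Pi\theta_2)(\theta_2^\top\Pi\theta_1)\big].$$
Since $\operatorname{tr}\Pi=j$, the first term is $\simeq\nu j^2/d\le\nu j$.

The second term is $\simeq0$. To see this, note that $\theta_1^\top\Pi\theta_2$ and $\theta_2^\top\Pi\theta_1$ have $L^4$ norm $\lesssim d^{-1/2}$. So (15) lets us replace each $z_i$ by $\delta_i/(2\bar\ell)$, where $\delta_i=\theta_i^\top\Delta\theta_i$. Let $v,v'$ be the projections of $\Pi^\top\theta_1,\Pi\theta_1$ onto $\theta_1^\perp$. Applying (7) in $\theta_1^\perp$ gives
$$\mathbb E\big[\delta_2\,(v\cdot\theta_2)(v'\cdot\theta_2)\mid\theta_1\big]=\frac{2v^\top\Delta v'-\delta_1\,v\cdot v'}{d^2-1}.$$
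Here $|v|,|v'|\le B$ and $|\Delta v'|\le|\Delta\Pi\theta_1|+B|\Delta\theta_1|$. The numerator therefore has $L^2$ norm $\lesssim u\sqrt d$. Multiplying by $d(d-1)\delta_1$ and using Cauchy–Schwarz gives a contribution $\lesssim u^2\sqrt d$, as required.

Since $\sum_j\omega_jj=t$, we conclude that
$$\mathbb E\xi\ge\frac{2\operatorname{tr}(\Delta(X-\Sigma))-\|\Delta\|_F^2}{\bar\ell(d+2)}-\mathcal E,\qquad 0\le\mathcal E\lesssim d^{-3/8}\,du^2.$$
By Lemma 3.7, the fraction is at least $du^2/(14\kappa^3)$. Choose $b$ so that every hidden power of $B$ is at most $d^{1/4}$. Both claims then hold for large $d$. ∎

**Lemma 3.9 (Extreme eigenvalues).** *Let $p=\lceil3/b\rceil$ and $R=\operatorname{tr}\Sigma^p+\operatorname{tr}\Sigma^{-p}$. If $\Sigma$ is regular, then*
$$\mathbb ER'\le(1+Cu^2)R+C .$$

*Proof.* The Lieb–Thirring inequality [12] states that $\operatorname{tr}\big((DHD)^p\big)\le\operatorname{tr}(D^{2p}H^p)$ for positive definite $D,H$. Apply it to $(I+Z,\Sigma)$ and to their inverses. For $n=\pm p$, summing over orthonormal eigenpairs $(x,v)$ of $\Sigma$,
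$$\mathbb E\operatorname{tr}\big((\Sigma')^n\big)\le\sum_{(x,v)}x^n\,m_n(v),\qquad m_n(v)=d\,\mathbb E\big[(\theta\cdot v)^2(\lambda/\sigma)^n\big].$$

If $|\delta|\le1/2$, Taylor's formula gives
$$\big|(\lambda/\sigma)^n-1-n\delta/\bar\ell\big|\le C\big(\delta^2+|\delta|\,|\lambda-\bar\ell|\big).$$
If $|\delta|>1/2$, the left side is at most $CB^p\le Cd^4|2\delta|^{18}$. Since $u\le d^{-1/4}$, (14) bounds the $L^2$ norm of the left side by $C(u^2+u/\sqrt d)$. By (7) and $\|d(\theta\cdot v)^2\|_{L^2}\le\sqrt3$,
$$m_n(v)\le1+\frac{2n\,(v^\top\Lambda v-x)}{\bar\ell(d+2)}+C\big(u^2+u/\sqrt d\big).$$

If $n=p$ and $x\ge2\kappa$, or $n=-p$ and $x\le1/2$, the middle term is at most $-c/d$. By the AM–GM inequality, $m_n(v)\le1+Cu^2$ in these cases. In all other cases, $x^n$ and $x^n|v^\top\Lambda v-x|$ are at most $C$, so
$$x^nm_n(v)\le x^n(1+Cu^2)+C/d.$$
Summing proves the lemma. ∎

*Proof of Proposition 3.4.* Let $T$ be the first time at which $\Sigma_k$ is not regular, and let $U_k=\sum_{j<k\wedge T}u_j^2$. For large $d$ we have $k_0\le d^2$.

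We first bound the accumulated noise. Since $\Psi\ge0$ and $\Psi_0\le Cd$, Lemma 3.8 gives $\sum_{j<k\wedge T}\xi_j\le Cd$. Taking expectations shows that $\mathbb EU_k\le C$. The martingale part of this sum therefore has variance at most $Cd^{3/2}$, while its compensator is at least $c\,dU_k$. By Chebyshev's inequality, there is a constant $C_2$ with
$$\mathbb P(U_{k_0}>C_2)\le C/\sqrt d .$$

Next we show that the iterates stay regular. Lemma 3.9 gives
$$\mathbb E\big[e^{-CU_{k_0}}R_{k_0\wedge T}\big]\le R_0+Ck_0\le Cd^2.$$
On the event $T\le k_0$ we have $R_T\ge B^p\ge d^3$. Markov's inequality and the bound on $U_{k_0}$ now give $\mathbb P(T\le k_0)\le C/\sqrt d$.

While the iterates are regular, Lemma 3.8 and (13) make $\Psi$ contract in expectation:
$$\mathbb E\big[\Psi_k;\,T>k\big]\le\Big(1-\frac{c}{d\log d}\Big)^k\Psi_0 .$$
By (11) and (13), $W^2\le CB\Psi$ at regular matrices. Taking the constant in $k_0$ large enough gives $\mathbb E[W_{k_0}^2;\,T>k_0]\le d^{-4}$.

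Finally, Proposition 3.1 gives $r_0^2\ge c\,d^{-3}$. By (12), the probability that (6) fails is at most $C/\sqrt d+C/d$. ∎
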